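# Decision-focused predictions from a fixed number of observations: complexity and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-focused learning trains a cost predictor to minimize the regret of the decisions it induces. For linear predictors this problem is NP-complete, but the known hardness comes from classification and needs a growing dataset. We ask whether the problem becomes easy when the number of observations and their feature vectors are fixed. The answer depends on the nominal problem. For bipartite matching, any linear dependence among non-repeated feature vectors makes it NP-complete to decide whether zero regret is attainable. Thus a regression on one feature is hard with three observations. For shortest paths in acyclic graphs, the same regression can be trained in polynomial time on up to four feature values, and on any fixed number of values if the graph is series-parallel. However, it is NP-complete for every fixed set of at least 25 values, even with 0/1 costs and graphs of bounded cutwidth. In all the hard cases, the minimum regret is also inapproximable when the true optimal decisions are unique.

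## 1 Introduction

The costs of an optimization problem are often predicted from features before a decision is taken. In *decision-focused learning* (DFL), a predictor is judged by its *regret*, the true cost of its decisions in excess of the optimum.

Bucarey, Calderón, Muñoz and Semet [4] study exact regret minimization as a pessimistic bilevel problem. For linear predictors, they show that it belongs to NP, and that zero regret can be tested in polynomial time if every true cost vector has a unique optimum. They conjecture that this test is NP-hard in general. Their running example is a regression with one feature and three observations, and their experiments use shortest paths and bipartite matchings.

The hardness half of their NP-completeness result comes from binary classification [1, 6], where the decision is trivial and the data are complicated. In this work we consider the opposite regime: *if the feature vectors are fixed and only the nominal problem grows, is training still hard?*

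Our contributions are the following: (i) for bipartite matching, we determine the complexity for every fixed set of feature vectors; (ii) for shortest paths and models with an intercept, we give polynomial-time algorithms for at most four feature vectors, for a single linear dependence, and for series-parallel graphs; (iii) we show that shortest paths are NP-complete for one feature with any 25 values, or 23 equally spaced ones; (iv) we show that unique true optima do not help with approximation. In particular, the conjecture of [4] holds with a constant number of observations for both of its nominal problems.

### 1.1 Problem setting

Let $V\subseteq\mathbb R^n$ be a non-empty polytope. Let $z^*(c)$ and $V^*(c)$ be the optimal value and the optimal face of $\min_{v\in V}c^\top v$. Given observations $(x^i,c^i)_{i\in[N]}$, the pessimistic regret of the model $x\mapsto\omega x$ is

$$\mathrm{Regret}(\omega)=\frac1N\sum_{i\in[N]}\ \max_{v\in V^*(\omega x^i)}\big(c^{i\top}v-z^*(c^i)\big).$$

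**Definition 1.** Fix a set $X=\{x^1,\dots,x^N\}$ of non-zero rational vectors, none a positive multiple of another. In REGRET$(X)$, we are given $V$, rational $c^1,\dots,c^N$ and a rational $M$, and must decide whether $\mathrm{Regret}(\omega)\le M$ for some $\omega$. In MATCHING-REGRET$(X)$, $V$ is the convex hull of the matchings of a bipartite graph. In PATH-REGRET$(X)$, it is the convex hull of the source–sink paths of a directed acyclic graph.

These problems belong to NP by [4]. We say that $X$ *has an intercept* if all its vectors have first coordinate 1, and that it is a *one-feature set* if $x^i=(1,t_i)$ for all $i$. The features will enter only through their space of dependences

$$L=\Big\{\lambda\in\mathbb R^N:\ \sum_i\lambda_ix^i=0\Big\}.$$

An observation with cost vector 0 never has regret. Hence hardness for $M=0$ passes from a set $X$ to all its supersets.

### 1.2 Importance of the nominal problem

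Consider one feature with values $0,1,2$. The middle prediction is then the average of the two outer ones. Suppose that each prediction has a unique optimum.

In a matching problem, an edge chosen by both outer observations has negative predicted cost at 0 and 2, and therefore at 1. If the middle matching is empty, the outer matchings must be disjoint. This is a difficult constraint on matchings.

In a path problem, suppose that all three paths visit two given nodes, and that the outer paths take the same route between them. Then the middle path must take that route too. This constraint can be checked with finite memory while sweeping the graph. We will see that finite memory suffices for four observations, whereas 23 observations can carry out arithmetic.

### 1.3 Literature review

**Decision-focused learning.** The pessimistic regret is the unambiguous loss of Elmachtoub and Grigas [6], and exact methods for it appear in [4, 11]. Two other hardness results can be read in this setting. Beygelzimer et al. [2, Appendix H] show that linear separability with weak labels is NP-hard for three classes, which is a zero-regret problem over a triangle. Moran and Snir [12] show that convex recoloring of strings is NP-hard, which is regret minimization with one feature over parallel arcs. Both need an unbounded number of distinct feature vectors. We know of no earlier classification for fixed $X$.

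**Inverse optimization.** Parameters that make given solutions uniquely optimal can be found in polynomial time [7]. Buchheim and Duer [5] study the harder problem with a target set, where the linear program and its parametrization are both part of the input. Bodwin [3] characterizes systems of unique shortest paths under a single cost vector. Our Lemma 2 is a form of the standard criterion for vertices of a Minkowski sum [9]. The matching reduction rests on the disjoint perfect matchings problem, which Frieze [8] proved NP-complete; we include a construction because we need extra structure.

## 2 Complexity results

### 2.1 Duality arguments

A *profile* is a tuple $(u^1,\dots,u^N)$ of vertices of $V$. It is *realizable* if some $\omega$ satisfies $V^*(\omega x^i)=\{u^i\}$ for all $i$. An *obstruction* to it is a family $(z_e)_{e\in[n]}$ of vectors of $L$, not all zero, such that

$$z^i:=(z_e(i))_{e\in[n]}\in\operatorname{cone}(V-u^i)\qquad\forall i\in[N].$$

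**Lemma 2.** The minimum regret equals the minimum of $\frac1N\sum_i(c^{i\top}u^i-z^*(c^i))$ over realizable profiles. A profile is realizable if and only if it has no obstruction.

*Proof.* A small perturbation of $\omega$ can only shrink the faces $V^*(\omega x^i)$. Since $x^i\ne0$, a generic one turns them into vertices. This proves the first claim.

Realizability is the strict linear system $(v-u^i)^\top\omega x^i>0$, over all $i$ and all vertices $v\neq u^i$. By Gordan's theorem, it is infeasible exactly when there are multipliers $\eta_{iv}\ge0$, not all zero, such that the vectors $z^i=\sum_v\eta_{iv}(v-u^i)$ satisfy $\sum_iz^ix^{i\top}=0$. This equation says that $z_e\in L$ for all $e$. As $u^i$ is a vertex, $z^i$ vanishes only if all its multipliers do. ∎

The model $\omega$ can be recovered from a realizable profile by linear programming [4, 7]. Also, observations with the same feature vector can be merged by adding their costs. Our algorithms therefore apply to any number of observations with features in $X$.

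For paths $P_1,\dots,P_N$, an obstruction is a non-zero $L$-valued circulation with

$$z_e(i)\ge0\quad\text{whenever }P_i\text{ avoids the arc }e.\tag{1}$$

If $X$ has an intercept, the entries of any vector of $L$ sum to zero. In that case, **an arc used by no path carries the zero vector**.

### 2.2 Bipartite matching

**Theorem 3.** If $X$ is linearly independent, the minimum regret is always zero. Otherwise, MATCHING-REGRET$(X)$ is NP-complete, even for $M=0$ and costs in $\{-1,0,1\}$.

*Proof.* In the first case we can interpolate the costs. In the second, we may assume that $X$ is minimally dependent, so that $L=\mathbb R\lambda$ with no $\lambda_i$ equal to zero. Two entries of $\lambda$ have the same sign. This is clear for $N\ge3$, and for $N=2$ it holds because positive multiples are excluded. Assume $\lambda_1,\lambda_2>0$.

Take a 3-SAT formula. Let $F$ consist of disjoint edges, one for each occurrence of a literal, each with a left and a right endpoint. We extend $F$ to two bipartite graphs.

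- To obtain $G_1$, add for each clause two right vertices adjacent to its three left endpoints, and two left vertices adjacent to its three right endpoints. A perfect matching of $G_1$ contains exactly one occurrence of each clause, and all such choices arise.
- To obtain $G_2$, direct the positive occurrences of each variable from left to right and its negative occurrences from right to left. Join them head to tail into a cycle, using new paths of length 2 or 3 as bipartiteness requires. One perfect matching of this cycle contains exactly the positive occurrences, and the other exactly the negative ones.

Thus the perfect matchings of $G_2$ correspond to truth assignments, each containing the occurrences of the false literals. The common edges of $G_1$ and $G_2$ are those of $F$. Hence the formula is satisfiable if and only if $G_1$ and $G_2$ have disjoint perfect matchings $M_1$ and $M_2$.

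On $G_1\cup G_2$, let $c^i$ equal $-1$ on a set $E_i$ and $+1$ elsewhere. Here $E_1,E_2$ are the edge sets of $G_1,G_2$. For $i\ge3$, let $E_i=F$ if $\lambda_i>0$ and $E_i=\emptyset$ if $\lambda_i<0$. The zero-regret profiles are $(M_1,M_2,E_3,\dots,E_N)$, with $M_j$ a perfect matching of $G_j$. We claim that such a profile is realizable exactly when $M_1\cap M_2=\emptyset$.

If $e\in M_1\cap M_2$, put $z_e=-\lambda$ and put zero on all other edges. This is an obstruction, because $e$ can be removed from $M_1$, $M_2$ and $F$, and added to $\emptyset$.

Now let $M_1,M_2$ be disjoint and suppose that $z_e=y_e\lambda$ is an obstruction. Then $y$ is a feasible direction at both matchings. Every edge is missing from one of them, so $y\ge0$. Every edge has an endpoint covered by one of them, and the sum of $y$ at that endpoint is at most zero. Hence $y=0$, a contradiction. Lemma 2 finishes the proof. ∎

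**Corollary 4.** For bipartite matching, testing for zero regret is NP-complete with one feature, an intercept and three observations. Without an intercept, the two observations $x=\pm1$ suffice.

### 2.3 Polynomial-time solvable cases

Shortest paths tolerate some dependence among the features.

**Theorem 5.** Let $X$ have an intercept. Then PATH-REGRET$(X)$ can be solved in polynomial time if (a) $\dim L\le1$, or (b) $N\le4$, or (c) the graph is two-terminal series-parallel.

Each algorithm is a dynamic program that remembers a cone of partial obstructions. The point is that only finitely many cones can occur. We give the proof in Appendix A.

## 3 Shortest paths with one feature

One might expect Theorem 5 to extend to every fixed $X$, since $N$ paths cross a topological cut in only $N$ arcs. Our main result rules this out, unless P = NP.

**Theorem 6.** Let $X$ be a one-feature set with at least 25 values, or with at least 23 equally spaced values. Then PATH-REGRET$(X)$ is NP-complete. This holds even for $M=0$, costs in $\{0,1\}$, and graphs with a topological order in which every cut has at most 25 arcs.

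For example, training is NP-complete when the only feature is the hour of the day.

We use 23 values $t_{-11}<\dots<t_{11}$ and index the observations by $I=\{-11,\dots,11\}$. Let

$$\mu_+=\frac{(t_2-t_1)(t_0-t_{-1})}{(t_2-t_{-1})(t_1-t_0)},$$

and define $\mu_-$ by replacing each $t_i$ with $-t_{-i}$. We need $\mu_+\ne1$ and $\mu_-\neq1$. For equally spaced values, both equal $1/3$. Given 25 arbitrary values, keep the 11 smallest and the 11 largest. Both ratios are strictly monotone in $t_0$, so one of the three middle values can serve as $t_0$.

### 3.1 Paths as a system of levers

A vector of $L$ is a system of forces, applied at the positions $t_i$, with zero total force and zero total moment. This motivates the following terms.

The indices $0,\pm2,\pm4,\pm7,\pm10$ are *supports*, and the others are *weights*. A *lever* is a non-empty set $A\subseteq I$, and its *span* is the smallest interval of indices containing it. A *load* on $A$ is a function $f:A\to\mathbb R_{\ge0}$ whose signed vector lies in $L$. The signed vector equals $f$ on the supports of $A$, $-f$ on the weights of $A$, and zero elsewhere.

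A *stage* is a set of levers with disjoint spans. An index is *present* in a stage if it belongs to one of its levers, and *absent* otherwise. It is *free* if it belongs to no span.

**Definition 7.** A *schedule* is a sequence of stages $0,\dots,m$, the first and last empty, such that

(F) an index absent at stage $k$ is free at one of the stages $k-1,k,k+1$.

A *loading* assigns a load to every lever of every stage. For an index present in two consecutive stages, its load must not increase if it is a weight, and must not decrease if it is a support.

A schedule defines an acyclic graph with nodes $w_0,p_1,w_1,\dots,p_m,w_m,p_{m+1}$, in this order. The source is $w_0$ and the sink is $p_{m+1}$. There are three kinds of arcs:

- Each lever of stage $k$ has a *weight arc* $w_k\to w_{k+1}$, used by its weights, and a *support arc* $p_k\to p_{k+1}$, used by its supports.
- Each maximal run of stages $k,\dots,l$ in which $i$ is absent gives a *private arc* $w_k\to p_{l+1}$, used only by $i$.
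- For $k\in[m]$ there is a *link* $p_k\to w_k$. It is used by the indices that arrive at $p_k$ and must leave from $w_k$.

The arcs used by $i$ form a source–sink path $P_i$. The $k$-th link is used exactly by the weights that become present at stage $k$ and the supports that become absent at stage $k$. Parallel arcs can be subdivided if a simple graph is wanted.

**Lemma 8.** The profile $(P_i)_{i\in I}$ is realizable if and only if the schedule has no non-zero loading. This remains true if unused forward arcs are added to the graph.

*Proof.* Let $z$ be an $L$-valued circulation satisfying (1). Unused arcs carry zero, so we ignore them. The cut after $w_k$ consists of the lever arcs of stage $k$ and the private arcs of the indices absent at that stage. The vectors on this cut sum to zero.

Take a threshold $\theta\notin\{t_i\}$ such that no lever of stage $k$ has indices on both sides of it. Let $\lambda$ be the sum of $z_e$ over the arcs of the cut used by indices to the left of $\theta$. By (1), $\lambda$ is non-negative to the right of $\theta$. Since $-\lambda$ is the sum over the remaining arcs, $\lambda$ is non-positive to the left of $\theta$. All terms of $\sum_i\lambda_i(t_i-\theta)=0$ are then non-negative, so $\lambda=0$.

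Taking thresholds on both sides of a free index shows that its private arc carries zero. By (F), every private arc carries zero.

Next take thresholds on both sides of a span. The two arcs of its lever carry opposite vectors, say $\zeta$ on the weight arc and $-\zeta$ on the support arc. By (1), $\zeta$ vanishes outside the lever, is non-positive on its weights and is non-negative on its supports. Thus $\zeta$ is the signed vector of a load.

Let $Z^k$ be the sum of these vectors over stage $k$. Conservation at $p_k$ and at $w_k$ both say that the link carries $Z^k-Z^{k-1}$. Condition (1) on the link is therefore $Z^k(i)\ge Z^{k-1}(i)$ for each $i$ that avoids it. If $i$ is present in both stages, this is the monotonicity required of a loading. For the other indices that avoid the link it holds automatically.

Hence $z$ defines a loading, and $z$ is zero if this loading is. Conversely, the same formulas turn a non-zero loading into an obstruction. We conclude by Lemma 2. ∎

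### 3.2 Arithmetic with levers

We build two machines that are mirror images under $i\mapsto-i$. We describe the positive one, writing $\mu=\mu_+$ and $T_j=\{j-1,j,j+1\}$.

The *moment* of an index $i$ is $m_i=|t_i-t_2|\,f(i)$. A load on a lever with one support is determined by the loads of its weights, subject only to balance about that support. The balance equations we need are:

| Lever | Equation |
|---|---|
| $T_2$ | $m_1=m_3$ |
| $\{1,2,6\}$ | $m_1=m_6$ |
| $\{1,2,3,6\}$ | $m_1=m_3+m_6$ |
| $\{-1,2,3\}$ | $m_{-1}=m_3$ |
| $T_0$ | $m_1=\mu\,m_{-1}$ |

The lever $\{-1,1\}$ has no support, so its only load is zero.

The machine has two registers: $\alpha=m_6$ is held by $T_7$, and $\beta=m_3$ is held by $T_4$. It is *at rest* when it consists of $T_7$ and possibly $T_4$. An instruction takes it from rest to rest in four stages.

| Instruction | Stage 1 | Stage 2 | Stage 3 | Stage 4 | Effect |
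|---|---|---|---|---|---|
| LOAD | $\{1,2,6\}$ | $T_0,T_7$ | $T_2,T_7$ | $T_4,T_7$ | $\beta\gets\alpha$ |
| ADD | $\{1,2,3,6\}$ | $T_0,T_7$ | $T_2,T_7$ | $T_4,T_7$ | $\beta\gets\beta+\alpha$ |
| MUL | $\{-1,2,3\},T_7$ | $T_0,T_7$ | $T_2,T_7$ | $T_4,T_7$ | $\beta\gets\mu\beta$ |
| DIV | $T_2,T_7$ | $T_0,T_7$ | $\{-1,2,3\},T_7$ | $T_4,T_7$ | $\beta\gets\beta/\mu$ |
| OPEN | $T_2,T_7$ | $T_0,T_7$ | $T_2,T_7$ | $T_4,T_7$ | $\beta\gets\beta$ |
| SHUT | $T_2,T_7$ | $\{-1,1\},T_7$ | $T_2,T_7$ | $T_4,T_7$ | $\beta\gets0$ |
| STORE | $T_2$ | $T_0$ | $\{1,2,6\}$ | $T_7$ | $\alpha\gets\beta$ |

A *program* is a sequence of blocks. Each block starts with LOAD, ends with STORE, and uses only the other instructions in between. The net effect of a program is $\alpha\gets g\alpha$, and we call $g\geq 0$ its *gain*.

Given a program for each machine, we form the following sequence of stages:

1. An empty stage.
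2. An *opening* stage with $\{2,6,10\}$ and its mirror image.
3. A stage with $T_7$ and $T_{-7}$.
4. The instructions of both programs, interleaved in any way. One machine stays at rest while the other executes an instruction.
5. A *closing* stage equal to the opening stage.
6. An empty stage.

Finally, we add $T_{10}$ and $T_{-10}$ to all the stages in items 3 and 4.

**Lemma 9.** This sequence is a schedule. It has a non-zero loading if and only if one of the two programs has gain at least 1.

*Proof.* While the positive machine runs, its indices are at least $-1$ and those of the other machine are at most $-3$. The mirror statement also holds, and between instructions both machines are at rest. It follows from the table that the spans in each stage are disjoint. Moreover, levers of different machines in consecutive stages share no index, so the machines can be loaded independently.

To check (F), we consider the levers that are not intervals.

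- The gaps of $\{2,6,10\}$ are free in the adjacent empty stage.
- The gaps of $\{1,2,6\}$ and $\{1,2,3,6\}$ are free in the adjacent stage containing $T_0$.
- The gaps of $\{-1,2,3\}$ are free in the adjacent stage at rest.
- The gap of $\{-1,1\}$ is free in the next stage.

Every lever of an instruction either repeats a lever of the preceding stage or shares only weights with that stage. In the second case, it shares 3 and 6 if it is $\{1,2,3,6\}$, and exactly one weight otherwise. Except for the unloaded lever $\{-1,1\}$, any non-negative loads on these shared weights extend uniquely to a load, and the extension is monotone.

Since the load of a weight cannot increase, the last column of the table gives an upper bound on the registers in every loading. These bounds are attained by passing each shared load on unchanged, except into $\{-1,1\}$.

Let $r$ and $r'$ be the values of $m_6$ in the opening and closing levers. We have just shown that $r'\le gr$. In both levers $m_6=m_{10}$. The support 10 is present throughout, so its load cannot decrease. Thus

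$$r\le r'\le gr.$$

If $g<1$, then $r=r'=0$, and all loads of this machine vanish. If $g\ge1$, take $r=r'=1$, keep the load of index 10 constant, and attain the bounds above in between. With zero loads on the other machine, this is a non-zero loading. ∎

### 3.3 The reduction

*Proof of Theorem 6.* We reduce from SUBSET PRODUCT, which is NP-complete [10, problem SP14]. Given positive integers $a_1,\dots,a_q$ and $B$, it asks whether $\prod_{j\in J}a_j=B$ for some $J\subseteq[q]$. We may assume that all $a_j\ge2$ and that $B$ divides $\prod_ja_j$. Put $B_+=B$ and $B_-=\prod_ja_j/B$. Then $J$ is a solution exactly when

$$\prod_{j\in J}a_j\le B_+\quad\text{and}\quad\prod_{j\notin J}a_j\le B_-.\tag{2}$$

*Multiplying by an integer.* For either machine, write $b=\max(\mu,1/\mu)=\nu/\nu'$ with fixed integers $\nu>\nu'\ge1$. The instructions MUL and DIV multiply $\beta$ by $b$ and by $1/b$, in some order.

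For an integer $h\ge1$, we can set $\beta=h\alpha$ in $O(1+\log h)$ instructions. If $h<\nu$, use LOAD and then ADD $h-1$ times. Otherwise write $h=bh'+d$, where $h'=\nu'\lfloor h/\nu\rfloor\le h/b$ and $0\le d<\nu$. Set $\beta=h'\alpha$ recursively, multiply by $b$, and use ADD $d$ times.

*The schedule of a set $J$.* For each $j\in[q]$, we do the following.

1. Each machine sets $\beta=(a_j-1)\alpha$.
2. The positive machine and then the negative machine execute one instruction each, called their *gates*. These are (OPEN, SHUT) if $j\in J$, and (SHUT, OPEN) otherwise.
3. Each machine executes ADD and STORE.

This multiplies $\alpha$ by $a_j$ in the machine with the open gate, and leaves it unchanged in the other.

Each machine ends with one more block. Take the least $\ell$ with $b^\ell\ge B_\pm(B_\pm+1)$, and put $h=\lceil b^\ell/(B_\pm+1)\rceil$. The block sets $\beta=h\alpha$, divides by $b$ a total of $\ell$ times, and stores. It multiplies $\alpha$ by $\kappa_\pm=h/b^\ell$, where

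$$\frac1{B_\pm+1}\le\kappa_\pm<\frac1{B_\pm}.$$

The gains are $\kappa_+\prod_{j\in J}a_j$ and $\kappa_-\prod_{j\notin J}a_j$. Both are below 1 exactly when (2) holds. By Lemmas 8 and 9, the profile of this schedule is realizable exactly when $J$ is a solution.

*One graph for all $J$.* The schedules have the same polynomial length, and they differ only in the presence of index 0 at the gates. Let $G$ be the union of their graphs, identifying the arcs of $T_0$ and $\{-1,1\}$ at each gate. The paths $P_i$ with $i\ne0$ do not depend on $J$.

Fix $j$. Let $k_0$ be the last stage before its gates at which 0 is present, and $k_1$ the first such stage after them. These do not depend on $J$, as every instruction except SHUT contains $T_0$. Between them, $P_0$ follows

$$w_{k_0+1}\to p_k\to p_{k+1}\to w_{k+1}\to p_{k_1},$$

where $k$ is the second stage of the open gate. The two possible values of $k$ differ by 4, so the two routes have no inner node in common.

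Let $c^i_e=0$ if $P_i$ uses $e$ for some $J$, and $c^i_e=1$ otherwise. For $i\neq0$, the only optimal path is $P_i$. An optimal path for $c^0$ chooses one of the two routes for each $j$. The zero-regret profiles are therefore exactly the profiles of the sets $J$. By Lemma 2, zero regret is attainable if and only if the SUBSET PRODUCT instance has a solution.

Finally, every arc other than a link is used when $J=\emptyset$ or when $J=[q]$. These two profiles contain 24 distinct paths, each crossing a topological cut once, and a cut contains at most one link. ∎

### 3.4 Unique optima and approximation

Our reductions use ties in the true costs. By [4], this is unavoidable for $M=0$, unless P = NP. Removing the ties does not make regret minimization easier.

**Corollary 10.** Let $\pi$ be a polynomial with non-negative integer coefficients. In the hard cases of Theorems 3 and 6, it is NP-hard to approximate the minimum regret within a factor $2^{\pi(n)}$, even if every $c^i$ has a unique optimal solution.

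*Proof.* Add $\varepsilon(2^{-1},\dots,2^{-n})$ to every cost vector, where $\varepsilon=2^{-\pi(n)}/(3N)$. The original costs are integers, so distinct 0/1 vectors now have distinct costs. The regret of each profile changes by less than $\varepsilon$. The minimum regret is thus below $\varepsilon$ for a "Yes" instance, and above $1/N-\varepsilon>2^{\pi(n)}\varepsilon$ for a "No" instance. ∎

## 4 Conclusions

Exact decision-focused training remains hard with one feature and a constant number of observations. How many observations are needed depends on the nominal problem. Bipartite matching is hard as soon as interpolation can fail. Shortest paths stay tractable for longer, but a fixed number of paths can eventually carry numbers of unbounded size through a graph of bounded cutwidth.

The classification is complete for matchings, but not for paths. For one feature, we leave open the sets of 5 to 24 values that our construction does not cover. Our reduction also does not produce grids, which are the graphs used in the experiments of [4, 6]. It would be interesting to know whether a fixed number of observations is hard for them too.

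## Appendix A: Proof of Theorem 5

**The sweep.** For $S\subseteq[N]$ and a partition $\Pi$ of $[N]$, define

$$C(S)=\{\lambda\in L:\ \lambda\le0\text{ on }S,\ \lambda\ge0\text{ off }S\},$$

$$Q(\Pi)=\Big\{(z_S)_{S\in\Pi}:\ z_S\in C(S),\ \sum_Sz_S=0\Big\}.$$

Delete the nodes that lie on no source–sink path. Fix a profile and process the nodes in topological order. At each cut, let $\Pi$ group the observations by the arc they use.

Consider the assignments of vectors of $L$ to the arcs leaving processed nodes that satisfy (1) and conservation at those nodes. Let $R$ be the convex cone of their values on the cut. These values sum to zero, so (1) gives $R\subseteq Q(\Pi)$.

We start with one block and $R=\{0\}$. Each node visited by the profile acts in two steps. A *merge* unites the incoming blocks and adds their vectors. A *split* divides this union into the outgoing blocks $S$, and decomposes its vector into members of the cones $C(S)$ in all possible ways. The source only splits, and the sink only merges.

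An obstruction exists if and only if some merge maps a non-zero element of $R$ to zero. Indeed, the assignment behind such an element extends by zero to an obstruction. Conversely, the last cut on which an obstruction is non-zero provides such an element.

Suppose that only finitely many pairs $(\Pi,R)$ can occur. Their transitions then form a table that depends only on $X$. We run a dynamic program whose state consists of the cut, the $N$ arcs in use, and $R$. It adds the costs of the arcs as they are chosen and forbids the merges just described. By Lemma 2, it finds the minimum regret in polynomial time. For (a) and (b), it remains to prove finiteness.

**Part (a).** Suppose that all $z_S$ lie on a line $\mathbb R\lambda\subseteq L$. The vector $\lambda$ has entries of both signs. Only a block containing all its negative entries can carry a positive multiple of $\lambda$, and only a block containing all its positive entries can carry a negative multiple. These two multiples must cancel. Hence, if $\dim L\le1$, the cone $Q(\Pi)$ is $\{0\}$ or a ray, and $R$ is $\{0\}$ or $Q(\Pi)$.

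**Part (b).** The only case not covered by (a) is that of four collinear points $t_1<t_2<t_3<t_4$. Every non-zero vector of $L$ changes sign at least twice, so $C(\{1\})=C(\{4\})=\{0\}$. Let $\Pi^*=\{\{2\},\{3\},\{1,4\}\}$.

Any other partition with at least three blocks has $\{1\}$ or $\{4\}$ as a block. That block carries zero, so the corresponding coordinate vanishes in every block. All vectors then lie on a line, and the argument of (a) shows that $R$ is $\{0\}$ or $Q(\Pi)$. For four singletons, both coordinates vanish and $Q(\Pi)=\{0\}$.

To study $\Pi^*$, use $(\lambda_1,\lambda_4)$ as coordinates on $L$. Let $\rho_1,\rho_2,\rho_3,\rho_4$ be the dependences supported on $123$, $124$, $134$, $234$, each with a negative middle entry. They lie in the closed first quadrant, in strictly this angular order. Reading off signs gives

$$C(\{2\})=\operatorname{cone}(\rho_1,\rho_2),\quad -C(\{1,4\})=\operatorname{cone}(\rho_2,\rho_3),\quad C(\{3\})=\operatorname{cone}(\rho_3,\rho_4).$$

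We deduce the following property.

(∗) For distinct blocks $A,B$ of $\Pi^*$, any non-zero vectors of $C(A)$ and $C(B)$ extend, after positive rescaling of each, to an element of $Q(\Pi^*)$.

Indeed, the missing vector can be taken as a non-negative multiple of $\rho_1$, of $-(\rho_2+\rho_3)$, or of $\rho_4$, according as the missing block is $\{2\}$, $\{1,4\}$ or $\{3\}$.

We now prove two claims together, by induction along the sweep.

1. If $\Pi=\{S,S^c\}$, then $R$, identified with its $S$-component, is a face of $C(S)$.
2. If $\Pi=\Pi^*$, then $R$ is $\{0\}$ or $\{z\in Q(\Pi^*):z_A\in\Phi\}$, for a block $A$ and a face $\Phi$ of $C(A)$.

A step that leaves $\Pi$ unchanged leaves $R$ unchanged. The partition $\Pi^*$ is reached by a merge from four singletons, or by a split from one or two blocks. This gives claim 2.

For claim 1, a split from one block gives all of $C(S)$. A merge from a partition other than $\Pi^*$ gives $\{0\}$ or a ray $C(S)\cap\{\lambda_i=0\}$, which is a face. A merge from $\Pi^*$ projects $R$ onto one block $B$. If $R=\{0\}$ there is nothing to prove, and otherwise there are three cases:

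- If $B=A$, the projection is $\Phi$, by (∗).
- If $B\ne A$ and $\Phi\ne\{0\}$, it is $C(B)$, by (∗).
- If $B\neq A$ and $\Phi=\{0\}$, it is the face $\{\lambda\in C(B):\lambda=0\text{ on }A\}$.

Thus only finitely many cones occur.

**Part (c).** Consider a component $H$ of a series-parallel decomposition. Each path either crosses $H$ from terminal to terminal or uses none of its arcs. Let $S$ be the set of paths that cross it. Let $R(H)\subseteq L$ be the cone of net flows through $H$, over the assignments that satisfy (1) and conservation at the inner nodes.

For a single arc, $R(H)=\{\lambda\in L:\lambda\ge0\text{ off }S\}$. In a series composition, both parts have the same set $S$, and their cones are intersected. In a parallel composition, $S$ is divided between the parts, and their cones are added. The component contains an obstruction exactly when one of its parts does, or when it is a parallel composition with $R(H_1)\cap-R(H_2)\ne\{0\}$.

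If $S=\emptyset$, then $R(H)=\{0\}$. For any other $S$, the cone $R(H)$ is therefore an intersection of cones of two kinds: the cone of a single arc, and sums of two cones belonging to proper subsets of $S$. By induction on $|S|$, only finitely many cones occur. Dynamic programming over the decomposition tree, with states $(S,R(H))$, finds a cheapest profile without an obstruction. ∎
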